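# Blind separation of independent signals of finite nonlinear order is unique up to exponential polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential polynomials are the outputs of linear systems, and their mixtures can be separated by decomposing a Hankel tensor in rank-$(L_r,L_r,1)$ terms. We treat the outputs of unknown nonlinear systems, namely solutions of algebraic differential equations and sequences generated by polynomial maps. For noise-free instantaneous or convolutive mixtures with pairwise nonproportional mixing vectors, we prove that pairwise algebraic independence determines the contribution of every source up to an exponential polynomial. Two sensors suffice for any number of sources, and no statistical assumption is made. For instantaneous mixtures of almost all polynomial systems of degree at least two, only offsets remain undetermined. The number of sources, their state dimensions, and the mixing matrix then follow from a rank-$(L_r,L_r,1)$ decomposition of one tangent space of the variety of observed windows.

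**Key words.** blind signal separation, block term decomposition, exponential polynomial, nonlinear dynamical system, Darmois–Skitovich theorem, characteristic variety

**AMS subject classifications.** 15A69, 12H05, 12H10, 94A12

## 1. Introduction

Section 1.1 fixes the notation and the class of signals. Section 1.2 reviews what is known about their separation. Section 1.3 describes our results.

### 1.1. Preliminaries

**1.1.1. Notation.** We use boldface for vectors and matrices, and calligraphic letters for tensors and varieties. The outer product is written $\circ$ and the pseudoinverse $\cdot^\dagger$. Real signals are regarded as complex signals.

**1.1.2. Basic definitions.** We treat two settings in parallel.

**Definition 1.1.** In *continuous time*, a *signal* is a function $s(t)$ that is meromorphic near a fixed instant and satisfies $g(s,s',\dots,s^{(m)})=0$ for some nonzero polynomial $g$ over $\mathbb C$. We put $\tau=d/dt$.

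In *discrete time*, a *signal* is a sequence $s(n)=h(\mathbf x(n))$, where $\mathbf x(n+1)=\mathbf f(\mathbf x(n))$ for a polynomial map $\mathbf f:\mathbb C^D\to\mathbb C^D$ and a polynomial $h$. We put $(\tau s)(n)=s(n+1)$, and we identify sequences that agree for all large $n$.

In each setting the signals form an algebra that is closed under $\tau$. Continuous-time signals include all polynomial outputs of polynomial systems $\mathbf x'=\mathbf f(\mathbf x)$, such as those of Lorenz and van der Pol. Discrete-time signals include the orbits of the logistic and Hénon maps.

**Definition 1.2.** The *window* of length $I$ of a vector $\mathbf s$ of signals is $[\mathbf s\ \ \tau\mathbf s\ \cdots\ \tau^{I-1}\mathbf s]$. The *window variety* $\mathcal W_I(\mathbf s)$ is the common zero set of all polynomials that vanish on this window. The *(nonlinear) order* of $\mathbf s$ is
$$\operatorname{ord}(\mathbf s)=\max_I\ \dim\mathcal W_I(\mathbf s).$$

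The order is finite. It is at most the state dimension of any polynomial system that generates $\mathbf s$. If only linear forms were admitted in Definition 1.2, the order would be the Hankel rank.

**Definition 1.3.** Signals $s_1,\dots,s_R$ are *independent* if $\operatorname{ord}(s_1,\dots,s_R)=\sum_r\operatorname{ord}(s_r)$. They are *pairwise independent* if any two of them are independent.

This is an algebraic property of individual trajectories. It involves no probability and no time average.

**Definition 1.4.** A signal $s$ is

- an *exponential polynomial* if $P(\tau)s=0$ for some nonzero $P\in\mathbb C[z]$;
- an *offset* if $\operatorname{ord}(s)=0$;
- *reduced* if $\operatorname{ord}(P(\tau)s)=\operatorname{ord}(s)$ for every nonzero $P\in\mathbb C[z]$.

A vector $\mathbf s$ is *aperiodic* if the algebra generated by the entries of all $\tau^n\mathbf s$ has no zero divisors.

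Offsets are the constants in continuous time and the periodic sequences in discrete time. Aperiodicity is automatic in continuous time. In discrete time it excludes factors such as $(-1)^n$.

### 1.2. Earlier results

De Lathauwer [4] proved that a mixture $\mathbf y=\mathbf M\mathbf s$ of exponential polynomials with distinct poles has an essentially unique factorization when $\mathbf M$ has no proportional columns and the record is long enough. The windows of $\mathbf y$ are stacked in a tensor, to which a source of Hankel rank $L_r$ contributes a rank-$(L_r,L_r,1)$ term. Later work covers rational functions [5], known parametric families with $\mathbf M$ of full column rank [6], weaker conditions on the tensor [7], and shared poles [10]. The source models in this line of work are specified in advance. The output of a nonlinear system typically has infinite Hankel rank.

Independent component analysis (ICA) needs no such model. It rests on the Darmois–Skitovich theorem, by which Gaussian sources are the only obstruction to identifying $\mathbf M$ [2, 8, 13]. However, it requires statistical independence, and with more sources than sensors it does not in general recover the waveforms.

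Waveforms have been recovered from sums when the processes are known [9], when the chaotic maps are known [1], and, numerically, when samples of the separate sources are available for training [14]. The blind methods in [15, 17] allow nonlinear mixing but assume invertible mixtures and statistical independence.

### 1.3. Goals and organization

We ask whether deterministic separation is possible when nothing is known about the sources except that they are pairwise independent signals in the sense of section 1.1. Neither their equations nor their orders nor their number are given. The data are noise-free throughout.

The main result is Theorem 3.1. If no two mixing vectors are proportional, then the contribution of each source is determined up to an exponential polynomial. This holds for convolutive mixtures and for any number of sources. Exponential polynomials thus take the place that Gaussian variables have in ICA. Example 2 shows that the ambiguity does occur.

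The remaining results concern instantaneous mixtures.

- If the sources are reduced, only offsets remain undetermined (Theorem 3.3). If they are also independent, the true factorization is the only one of minimal total order (Corollary 3.5).
- If the sources are pairwise independent and fully nonlinear (Definition 2.6), they form the unique finest pairwise independent decomposition of their sum, up to offsets (Theorem 4.1).
- If the sources are independent, reduced, and jointly aperiodic, the mixture can be separated by a rank-$(L_r,L_r,1)$ decomposition in which $L_r$ is the nonlinear order (Theorem 5.1).
- All these assumptions on the sources hold for almost all polynomial systems of degree at least two (Theorem 6.1).

Our tool, developed in section 2, is a spectrum that replaces the set of poles. It is built from the classical characteristic variety of a system of linear partial differential equations [12]. The idea comes from web geometry. There the solutions of $\sum_r g_r(u_r)=0$, for fixed pairwise functionally independent $u_r$, form a finite-dimensional space. This goes back to Abel and Bol; see [16], and [11] for a treatment by differential operators. A related fact on three pairwise independent summands in a stable group is recorded in [19]. The elimination of one mixing vector at a time is standard in ICA [13], and the use of windows as states is that of delay embedding [18]. To our knowledge, the application of the spectrum to signals and the resulting theorems are new.

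## 2. A spectrum for nonlinear signals

### 2.1. Signals as algebraic functions

We first place all the signals under discussion in one field.

**Lemma 2.1.** *Let $U$ be the algebra generated by finitely many signals and their images under the powers of $\tau$. There exist an integer $q\ge1$, a field $F_0\supseteq\mathbb C$ of finite transcendence degree, and an algebra homomorphism $\pi:U\to F_0$ with the following properties.*

(a) *The map $s\mapsto(\pi s,\pi\tau s,\dots,\pi\tau^{q-1}s)$ is injective.*

(b) *$\pi\tau^q=\tau_0\pi$, where $\tau_0$ is a derivation or an endomorphism of $F_0$.*

(c) *For every vector $\mathbf s$ over $U$, $\operatorname{ord}(\mathbf s)$ is the transcendence degree of the field $\mathbb C\langle\mathbf s\rangle$ generated by the entries of all $\pi\tau^n\mathbf s$.*

*If $U$ has no zero divisors, one can take $q=1$ and $\pi$ injective.*

*Proof.* If $U$ has no zero divisors, take its field of fractions. This covers continuous time.

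In discrete time, stack the states of the generating signals in one orbit $\mathbf x(n)$ of one polynomial map $\mathbf f$. The Zariski closures of $\{\mathbf x(n):n\ge m\}$ decrease with $m$, so they equal a fixed set $\mathcal Z$ for all $m\ge n_0$. Since $\mathbf f(\mathcal Z)$ is dense in $\mathcal Z$, the map $\mathbf f$ permutes the irreducible components of $\mathcal Z$, mapping each dominantly to its successor.

Let $\mathcal Z_0$ be a component that contains $\mathbf x(n_0)$, and let $\mathcal Z_0,\dots,\mathcal Z_{q-1}$ be its cycle. These components contain all $\mathbf x(n)$ with $n\ge n_0$, so their union is $\mathcal Z$. The elements of $U$ are polynomial functions on $\mathcal Z$. Let $F_0=\mathbb C(\mathcal Z_0)$, let $\pi$ be restriction, and let $\tau_0$ be composition with $\mathbf f^q$. Then (b) holds, and (a) follows from $\mathbf x(n_0+qm)\in\mathcal Z_0$.

Let $d_j$ be the transcendence degree of the field generated by the restrictions of all $\tau^n\mathbf s$ to $\mathcal Z_j$. We have $\operatorname{ord}(\mathbf s)=\max_jd_j$. Composition with $\mathbf f$ embeds the field for $j+1$ in the field for $j$, so $d_{j+1}\le d_j$ cyclically. Hence all $d_j$ are equal, which gives (c). ∎

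In each proof below, we apply Lemma 2.1 once to all the signals involved.

Let $F$ be an algebraic closure of $F_0$, with transcendence basis $x_1,\dots,x_d$ over $\mathbb C$. The derivations $\partial_j=\partial/\partial x_j$ commute, their common kernel is $\mathbb C$, and they form an $F$-basis of the $\mathbb C$-linear derivations of $F$. Let $\Omega\cong F^d$ be the dual space. Every $g\in F$ has a differential $dg\in\Omega$, given by $dg(\delta)=\delta g$. We put
$$N(\mathbf s)=\operatorname{span}_F\{dg:\ g\in\mathbb C\langle\mathbf s\rangle\}.$$

By the Jacobian criterion, $\dim N(\mathbf s)=\operatorname{ord}(\mathbf s)$, and $g$ is algebraic over $\mathbb C\langle\mathbf s\rangle$ iff $dg\in N(\mathbf s)$. Therefore signals are independent iff the sum of the spaces $N(s_r)$ is direct. We also have
$$N(s_1+s_2)\subseteq N(s_1)+N(s_2),\qquad N(P(\tau)s)\subseteq N(s),$$
with equality in the second inclusion if $s$ is reduced and $P\neq0$.

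### 2.2. Characteristic sets

Let $\mathfrak D=F[\partial_1,\dots,\partial_d]$ be the ring of linear differential operators on $F$. Filtered by order, it has as its graded ring the commutative ring $F[\xi_1,\dots,\xi_d]$ of polynomial functions on $\Omega$. We use the following standard facts on such filtered rings [12, Appendix D]. Every finitely generated left $\mathfrak D$-module $H$ has a *characteristic variety* $\operatorname{Char}(H)\subseteq\Omega$, which is invariant under isomorphism and has these properties.

- (P1) For a left ideal $J$, $\operatorname{Char}(\mathfrak D/J)$ is the common zero set of the principal symbols of the elements of $J$.
- (P2) For every submodule $H'\subseteq H$, $\operatorname{Char}(H)=\operatorname{Char}(H')\cup\operatorname{Char}(H/H')$.

By (P1) and the Nullstellensatz, $\operatorname{Char}(\mathfrak D/J)\subseteq\{0\}$ iff $\mathfrak D/J$ has finite dimension over $F$.

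For a $\mathbb C$-subspace $V\subseteq F$, define
$$\operatorname{Ann}V=\{D\in\mathfrak D:DV=0\},\qquad \operatorname{ch}(V)=\operatorname{Char}(\mathfrak D/\operatorname{Ann}V)\setminus\{0\}.$$

**Lemma 2.2.** *For $\mathbb C$-subspaces $V,V'\subseteq F$ and $D\in\mathfrak D$:*

(a) *$\operatorname{ch}(V+V')=\operatorname{ch}(V)\cup\operatorname{ch}(V')$. In particular, $\operatorname{ch}$ is monotone.*

(b) *$\operatorname{ch}(DV)\subseteq\operatorname{ch}(V)$.*

(c) *$\operatorname{ch}(V)=\emptyset$ iff $\dim_{\mathbb C}V<\infty$.*

*Proof.* (a) The module $\mathfrak D/\operatorname{Ann}(V+V')$ embeds in $\mathfrak D/\operatorname{Ann}V\oplus\mathfrak D/\operatorname{Ann}V'$ and maps onto each summand. Apply (P2).

(b) The map $D'\mapsto D'D$ induces an embedding of $\mathfrak D/\operatorname{Ann}(DV)$ in $\mathfrak D/\operatorname{Ann}V$. Apply (P2).

(c) If $v_1,\dots,v_m$ span $V$, then $D\mapsto(Dv_1,\dots,Dv_m)$ embeds $\mathfrak D/\operatorname{Ann}V$ in $F^m$.

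Conversely, suppose that $\dim_F\mathfrak D/\operatorname{Ann}V=m$, and take $v_0,\dots,v_m\in V$. The vectors $(Dv_0,\dots,Dv_m)$ span a proper subspace of $F^{m+1}$. Hence some nonzero $\mathbf c\in F^{m+1}$ satisfies
$$\sum_ic_i\,Dv_i=0\quad\text{for all }D\in\mathfrak D.\tag{2.1}$$
Choose $\mathbf c$ with minimal support and with one entry equal to $1$. Apply $\partial_j$ to (2.1), and subtract (2.1) for the operator $\partial_jD$. This shows that $\partial_j\mathbf c$ also satisfies (2.1). Its support is smaller, so it is zero. Thus $\mathbf c\in\mathbb C^{m+1}$, and $D=1$ gives a linear relation among the $v_i$. Hence $\dim_{\mathbb C}V\le m$. ∎

### 2.3. Definition and properties of the spectrum

**Definition 2.3.** For $s\in U$, let $V_s=\operatorname{span}_{\mathbb C}\{\pi\tau^ns:n\ge0\}$. The *spectrum* of $s$ is $\operatorname{spec}(s)=\operatorname{ch}(V_s)$.

**Proposition 2.4.** *The spectrum has the following properties.*

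(a) *$\operatorname{spec}(s)$ is Zariski closed in $\Omega\setminus\{0\}$ and is contained in $N(s)$.*

(b) *$\operatorname{spec}(s)=\emptyset$ iff $s$ is an exponential polynomial.*

(c) *$\operatorname{spec}(s_1+s_2)\subseteq\operatorname{spec}(s_1)\cup\operatorname{spec}(s_2)$.*

(d) *$\operatorname{spec}(P(\tau)s)=\operatorname{spec}(s)$ for every nonzero $P\in\mathbb C[z]$.*

(e) *If $s_1,\dots,s_R$ are pairwise independent, then their spectra are pairwise disjoint, and $\operatorname{spec}(\sum_rs_r)=\bigcup_r\operatorname{spec}(s_r)$.*

*Proof.* (a) Closedness follows from (P1). Every derivation $\delta$ that vanishes on $\mathbb C\langle s\rangle$ lies in $\operatorname{Ann}V_s$, and its symbol is $\xi\mapsto\xi(\delta)$. The common zero set of these symbols is $N(s)$.

(b) The space $V_s$ is an image of $\mathbb C[\tau]s$. By Lemma 2.1(a), $\mathbb C[\tau]s$ embeds in the direct sum of $q$ copies of $V_s$. Thus one space is finite-dimensional iff the other is. Apply Lemma 2.2(c).

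(c) We have $V_{s_1+s_2}\subseteq V_{s_1}+V_{s_2}$.

(d) By division with remainder, $V_s$ is the sum of $V_{P(\tau)s}$ and a finite-dimensional space. Apply Lemma 2.2(a) and (c).

(e) Disjointness follows from (a). Let $y=\sum_rs_r$. By (c), $\operatorname{spec}(y)$ lies in the union. Since $s_r=y-\sum_{j\ne r}s_j$, disjointness gives $\operatorname{spec}(s_r)\subseteq\operatorname{spec}(y)$. ∎

The analogue of the Darmois–Skitovich theorem follows at once.

**Corollary 2.5.** *Let $s_1,\dots,s_R$ be pairwise independent, and let $a_r,b_r\in\mathbb C$. If $\sum_ra_rs_r$ and $\sum_rb_rs_r$ are independent, then every $s_r$ with $a_rb_r\ne0$ is an exponential polynomial.*

*Proof.* By Proposition 2.4(e), $\operatorname{spec}(s_r)$ lies in the spectra of both sums, and these are disjoint. ∎

### 2.4. Fully nonlinear signals

If $s$ is aperiodic of order $L$, then all $\tau^ns$ are algebraic functions of $L$ variables, namely of a transcendence basis of the field that they generate.

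**Definition 2.6.** An aperiodic signal $s$ of order $L\ge1$ is *fully nonlinear* if no nonzero linear differential operator in these $L$ variables, with algebraic coefficients, annihilates all $\tau^ns$.

**Lemma 2.7.** *A fully nonlinear signal $s$ is reduced and satisfies $\operatorname{spec}(s)=N(s)\setminus\{0\}$. An aperiodic signal of order one is fully nonlinear unless it is an exponential polynomial.*

*Proof.* The map $\pi$ is injective on the domain generated by the $\tau^ns$, because it preserves its finite transcendence degree. Let $E$ be the algebraic closure of $\mathbb C\langle s\rangle$ in $F$. Choose the transcendence basis of $F$ so that $x_1,\dots,x_L$ is one for $E$.

Let $D=\sum c_\alpha\partial^\alpha\in\operatorname{Ann}V_s$. Delete the terms that contain some $\partial_j$ with $j>L$, since these annihilate $E$. Expand the remaining coefficients in a basis of $F$ over $E$. Each component is an operator over $E$ that annihilates $V_s$, so it is zero. Hence $\operatorname{Ann}V_s=\sum_{j>L}\mathfrak D\partial_j$, and (P1) gives $\operatorname{spec}(s)=N(s)\setminus\{0\}$.

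Proposition 2.4(a) and (d) now give $N(s)\subseteq N(P(\tau)s)$ for $P\ne0$. Thus $s$ is reduced. The last statement holds because a nonzero ordinary differential operator has a finite-dimensional kernel. ∎

*Example 1.* The signals $s_r(t)=1/(2+\cos\omega_rt)$, with $\omega_r>0$, are rational functions of $e^{\mathrm i\omega_rt}$ and have order one. They have singularities in the complex $t$-plane, so they are not exponential polynomials. Hence they are fully nonlinear. They are pairwise independent if all ratios $\omega_r/\omega_j$, $r\ne j$, are irrational. This allows relations such as $\omega_3=\omega_1+\omega_2$, which destroy joint independence. The same holds for the transients $\tanh\omega_rt$.

## 3. Blind separation with several sensors

### 3.1. Data model

We observe the $K$ signals
$$\mathbf y=\sum_{r=1}^R\mathbf m_r(\tau)\,s_r,\qquad \mathbf m_r\in\mathbb C[z]^K\setminus\{\mathbf0\}.\tag{3.1}$$
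The mixture is *instantaneous* if the $\mathbf m_r$ are constant. We then write $\mathbf y=\mathbf M\mathbf s$.

We call (3.1) a *factorization* if no two of the $\mathbf m_r$ are proportional over $\mathbb C(z)$. A factorization is *admissible* if its sources are pairwise independent. For $K\ge2$ there is no restriction on $R$.

### 3.2. Uniqueness up to exponential polynomials

**Theorem 3.1.** *Let*
$$\sum_{r=1}^R\mathbf m_r(\tau)s_r=\sum_{j=1}^{\tilde R}\tilde{\mathbf m}_j(\tau)\tilde s_j$$
*be two admissible factorizations. Then both have the same number $R_0$ of sources that are not exponential polynomials. The terms can be ordered so that these sources come first and, for $1\le r\le R_0$,*

(a) *$\tilde{\mathbf m}_r$ is proportional to $\mathbf m_r$ over $\mathbb C(z)$;*

(b) *the entries of $\mathbf m_r(\tau)s_r-\tilde{\mathbf m}_r(\tau)\tilde s_r$ are exponential polynomials.*

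*Proof.* For each direction that occurs among the mixing vectors of either factorization, choose a representative $\mathbf u\in\mathbb C[z]^K$ with coprime entries.

If $\mathbf m_r=\alpha\mathbf u$ for some $r$ and some $\alpha\in\mathbb C[z]$, put $a_{\mathbf u}=\alpha(\tau)s_r$. Otherwise put $a_{\mathbf u}=0$. Define $b_{\mathbf u}$ in the same way from the second factorization, and let $h_{\mathbf u}=a_{\mathbf u}-b_{\mathbf u}$. Then
$$\sum_{\mathbf u}\mathbf u(\tau)\,h_{\mathbf u}=\mathbf0.\tag{3.2}$$
We claim that every $h_{\mathbf u}$ has empty spectrum.

Suppose that $\xi\in\operatorname{spec}(h_{\mathbf u})$, and let $J=\{\mathbf v:\xi\in\operatorname{spec}(h_{\mathbf v})\}$. The $a_{\mathbf v}$ have pairwise disjoint spectra, and so do the $b_{\mathbf v}$. Proposition 2.4(c) therefore shows that $J$ has at most two elements. Distinct directions are not proportional, so there exists $\mathbf w\in\mathbb C[z]^K$ such that $\mathbf w^T\mathbf u\ne0$ and $\mathbf w^T\mathbf v=0$ for $\mathbf v\in J\setminus\{\mathbf u\}$. Applying $\mathbf w^T(\tau)$ to (3.2) yields
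$$(\mathbf w^T\mathbf u)(\tau)\,h_{\mathbf u}=-\sum_{\mathbf v\notin J}(\mathbf w^T\mathbf v)(\tau)\,h_{\mathbf v}.$$
By Proposition 2.4(c) and (d), $\xi$ belongs to the spectrum of the left side but not to that of the right side. This contradiction proves the claim.

Thus every $h_{\mathbf u}$ is an exponential polynomial. In particular, $a_{\mathbf u}$ is an exponential polynomial iff $b_{\mathbf u}$ is. A nonzero filter neither creates nor destroys this property. Matching the terms by direction gives the result. ∎

The ambiguity in (b) cannot be omitted, even when $\mathbf M$ and the orders are known.

*Example 2.* Let $\omega_1,\dots,\omega_R>0$ be linearly independent over $\mathbb Q$. For $t>0$, put $x_r=e^{-\omega_rt}$ and $s_r=\operatorname{Li}_2(x_r)$, where $\operatorname{Li}_2$ is the dilogarithm. Then
$$s_r'=\omega_r\log(1-x_r),\qquad s_r''=\omega_r^2x_r/(1-x_r).$$

The $3R+1$ functions $t,x_r,s_r',s_r$ are algebraically independent. Indeed, a relation expands as a convergent series $\sum_\beta g_\beta(t)\mathbf x^\beta=0$, where the $g_\beta$ are polynomials of bounded degree. The decay rates of the monomials $\mathbf x^\beta$ are distinct, so letting $t\to\infty$ shows that all $g_\beta$ vanish. The relation therefore holds for independent variables $t,x_1,\dots,x_R$. It must then be trivial, because $\log(1-x)$ is transcendental and $\operatorname{Li}_2$ is not elementary.

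Hence, for every $\boldsymbol\alpha\in\mathbb C^R$, the signals $s_r+\alpha_rt$ are independent and have order three. If $R>K$ and $\mathbf M\boldsymbol\alpha=\mathbf0$, they all give the same observations.

*Remark 1.* Sources with a common input, or with explicit dependence on $t$, need not be independent. In continuous time, they can be treated over a field $k\supseteq\mathbb C$ of meromorphic germs that is closed under differentiation, such as $\mathbb C(t)$. Define order and independence by transcendence degrees over $k$, and allow instantaneous mixing vectors in $k^K$. In section 2, use $k$-linear derivations and spans over the algebraic closure of $k$. The same proof then gives Theorem 3.1, with proportionality over $k$ and with exponential polynomials replaced by solutions of linear differential equations over $k$.

*Remark 2.* Suppose that both factorizations come from polynomial systems, with given bounds on the numbers of sources, the state dimensions, the degrees, and the filter lengths. The initial values of $\tau^n(\mathbf y-\tilde{\mathbf y})$ are polynomials in the parameters. By Hilbert's basis theorem, finitely many of them decide whether $\mathbf y=\tilde{\mathbf y}$. A finite record therefore suffices, but this argument gives no useful bound on its length.

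### 3.3. Uniqueness up to offsets

An exponential polynomial $p$ is uniquely a finite sum of components $p^\lambda$ of the form $g(t)e^{\lambda t}$, or $g(n)\lambda^n$ with $\lambda\neq 0$, where $g$ is a polynomial.

**Lemma 3.2.** *If exponential polynomials $p_1,\dots,p_R$ are pairwise independent, then for each $\lambda$ at most one $p_r^\lambda$ is not an offset.*

*Proof.* By the Chinese remainder theorem, $p_r^\lambda\in\mathbb C[\tau]p_r$. Hence $N(p_r^\lambda)\cap N(p_j^\lambda)=0$ for $r\ne j$. Of two components with the same $\lambda$, one whose degree is not larger is obtained from the other by a filter. The two spaces are therefore nested, so one of them is zero. ∎

**Theorem 3.3.** *Let $\mathbf M\mathbf s=\tilde{\mathbf M}\tilde{\mathbf s}$ be two admissible instantaneous factorizations in which no source is an offset. Assume that each $s_r$ is the sum of a reduced signal and an exponential polynomial, either of which may be zero. Then $R=\tilde R$. After permutation and scaling, $\tilde{\mathbf M}=\mathbf M$ and the entries of $\tilde{\mathbf s}-\mathbf s$ are offsets.*

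*Proof.* We keep the notation of the proof of Theorem 3.1, where the $\mathbf u$ are now constant. Write $a_{\mathbf u}=g_{\mathbf u}+p_{\mathbf u}$, with $g_{\mathbf u}$ reduced and $p_{\mathbf u}$ an exponential polynomial. Since $h_{\mathbf u}$ is an exponential polynomial, so is $\tilde p_{\mathbf u}=b_{\mathbf u}-g_{\mathbf u}$.

Choose $P\ne0$ such that $P(\tau)$ annihilates $p_{\mathbf u}$ and $\tilde p_{\mathbf u}$. Then $P(\tau)a_{\mathbf u}=P(\tau)g_{\mathbf u}=P(\tau)b_{\mathbf u}$, so
$$N(g_{\mathbf u})=N(P(\tau)g_{\mathbf u})\subseteq N(a_{\mathbf u})\cap N(b_{\mathbf u}).$$
Consequently $N(p_{\mathbf u})\subseteq N(a_{\mathbf u})$ and $N(\tilde p_{\mathbf u})\subseteq N(b_{\mathbf u})$. The $p_{\mathbf u}$ are thus pairwise independent, and so are the $\tilde p_{\mathbf u}$.

By (3.2), we have $\sum_{\mathbf u}\mathbf u\,(p_{\mathbf u}^\lambda-\tilde p_{\mathbf u}^\lambda)=\mathbf0$ for every $\lambda$. By Lemma 3.2, all but at most two of the differences in this sum are offsets. Any two of the vectors $\mathbf u$ are linearly independent, so the remaining differences are offsets too. Hence every $h_{\mathbf u}$ is an offset. Since no source is an offset, every direction occurs in both factorizations. ∎

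### 3.4. Minimal total order

The next result says that a mixture hides at most a linear part of each source.

**Theorem 3.4.** *Let $s_1,\dots,s_R$ be pairwise independent, and let $y=\sum_rs_r$. There exists a nonzero $P\in\mathbb C[z]$ such that*
$$\operatorname{ord}\bigl(y,P(\tau)s_1,\dots,P(\tau)s_R\bigr)=\operatorname{ord}(y).$$
*If the sources are reduced, then $\operatorname{ord}(y)=\operatorname{ord}(s_1,\dots,s_R)$.*

*Proof.* Let $\delta$ be a derivation of $F$ that vanishes on $\mathbb C\langle y\rangle$. Then $\delta V_{s_r}\subseteq\sum_{j\ne r}\delta V_{s_j}$. Lemma 2.2(a) and (b) give
$$\operatorname{ch}(\delta V_{s_r})\subseteq\operatorname{spec}(s_r)\cap\bigcup_{j\ne r}\operatorname{spec}(s_j)=\emptyset.$$
Thus $\delta V_{s_r}$ is finite-dimensional.

Let $\mathcal P$ be the space of polynomials $P$ for which all $\pi P(\tau)s_r$ are algebraic over $\mathbb C\langle y\rangle$. It is defined by the equations $\delta\pi P(\tau)s_r=0$, where $\delta$ runs through a finite basis of the derivations above. Hence $\mathcal P$ has finite codimension in $\mathbb C[z]$.

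Since $\tau_0$ preserves $\mathbb C\langle y\rangle$, it preserves algebraicity over this field. Therefore $z^q\mathcal P\subseteq\mathcal P$. Let $Q$ be the characteristic polynomial of multiplication by $z^q$ on $\mathbb C[z]/\mathcal P$. All multiples of $P=Q(z^q)$ lie in $\mathcal P$, so $N(P(\tau)s_r)\subseteq N(y)$ for all $r$. For reduced sources, $N(P(\tau)s_r)=N(s_r)$. ∎

We can now drop the independence assumption on the competing factorization.

**Corollary 3.5.** *Let $\mathbf y=\mathbf M\mathbf s$ be an instantaneous factorization with independent reduced sources of orders $L_r\ge1$. Every instantaneous factorization $\mathbf y=\tilde{\mathbf M}\tilde{\mathbf s}$ in which no source is an offset satisfies*
$$\sum_j\operatorname{ord}(\tilde s_j)\ge\sum_rL_r.$$
*Equality holds only if the two factorizations agree up to permutation, scaling, and offsets.*

*Proof.* Apply Theorem 3.4 to a combination $\boldsymbol\alpha^T\mathbf y$ with all $\boldsymbol\alpha^T\mathbf m_r\ne0$. This gives $\dim N(\mathbf y)=\sum_rL_r$. The inequality follows from $N(\mathbf y)\subseteq\sum_jN(\tilde s_j)$. In the case of equality, the latter sum is direct, so Theorem 3.3 applies. ∎

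## 4. Blind separation with one sensor

With one sensor, the mixing vectors no longer tell the sources apart. For fully nonlinear sources, the spectrum does.

**Theorem 4.1.** *Let $s_1,\dots,s_R$ be fully nonlinear and pairwise independent. Let $\tilde s_1,\dots,\tilde s_{\tilde R}$ be any pairwise independent signals with $\sum_j\tilde s_j=\sum_rs_r$. Then there is a partition of $\{1,\dots,R\}$ into possibly empty sets $J_1,\dots,J_{\tilde R}$ such that every $\tilde s_j-\sum_{r\in J_j}s_r$ is an offset.*

*Proof.* By Proposition 2.4(e) and Lemma 2.7, the spectrum of the sum is the disjoint union of the irreducible sets $N(s_r)\setminus\{0\}$. It is also the disjoint union of the closed sets $\operatorname{spec}(\tilde s_j)$. Each irreducible set lies in exactly one of the closed sets. This defines a partition with
$$\operatorname{spec}(\tilde s_j)=\bigcup_{r\in J_j}N(s_r)\setminus\{0\}.\tag{4.1}$$

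Put $e_j=\tilde s_j-\sum_{r\in J_j}s_r$. Then $\operatorname{spec}(e_j)\subseteq\operatorname{spec}(\tilde s_j)$, so the spectra of the $e_j$ are pairwise disjoint. Since $e_j=-\sum_{i\ne j}e_i$, they are empty. Hence the $e_j$ are exponential polynomials.

By (4.1) and Proposition 2.4(a), $N(s_r)\subseteq N(\tilde s_j)$ for $r\in J_j$. Thus $N(e_j)\subseteq N(\tilde s_j)$, and the $e_j$ are pairwise independent. Their sum is zero, so Lemma 3.2 shows that all their components are offsets. ∎

The true decomposition is therefore the only one with the maximal number of pairwise independent terms of positive order, up to permutation and offsets. This applies, for instance, to the signals of Example 1.

## 5. Tensor decomposition

### 5.1. The tangent tensor

The lateral slices of the Hankel tensor in [4] span the smallest linear space that contains the observed windows. We replace this space by a tangent space of the window variety $\mathcal W=\mathcal W_I(\mathbf y)\subseteq\mathbb C^{K\times I}$.

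Let $\mathbf W$ be a smooth point of $\mathcal W$, and let $\mathbf X_1,\mathbf X_2,\dots$ be a basis of the tangent space $T_{\mathbf W}\mathcal W$. The *tangent tensor* $\mathcal T$ has entries
$$t_{ijk}=(\mathbf X_j)_{ki}.$$

**Theorem 5.1.** *Let $\mathbf y=\mathbf M\mathbf s$ be an instantaneous factorization with $K\ge2$ and $\mathbf s$ aperiodic. Assume that the sources are independent and reduced, with orders $L_r\ge1$, and that $I\ge L=\sum_rL_r$. Then $\dim\mathcal W=L$. For all $\mathbf W$ in a dense Zariski-open subset of $\mathcal W$,*
$$\mathcal T=\sum_{r=1}^R(\mathbf A_r\mathbf B_r^T)\circ\mathbf m_r,\qquad \mathbf A_r\in\mathbb C^{I\times L_r},\quad\mathbf B_r\in\mathbb C^{L\times L_r},\tag{5.1}$$
*where $\mathbf A=[\mathbf A_1\cdots\mathbf A_R]$ and $\mathbf B=[\mathbf B_1\cdots\mathbf B_R]$ have full column rank. Moreover, each $s_r$ is a rational function of the window of $\mathbf y$.*

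*Proof.* Let $s$ be an aperiodic scalar signal. Once $\tau^js$ is algebraic over $\mathbb C(s,\dots,\tau^{j-1}s)$, all later $\tau^ns$ are algebraic over this field too. Hence $\dim\mathcal W_I(s)=\min(I,\operatorname{ord}(s))$.

Thus $\mathcal V_r=\mathcal W_I(s_r)$ is irreducible of dimension $L_r$. By independence, the joint window variety of the sources is $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_R$. Consider the maps
$$\sigma(\mathbf v_1,\dots,\mathbf v_R)=\sum_r\mathbf v_r,\qquad \mu(\mathbf v_1,\dots,\mathbf v_R)=\sum_r\mathbf m_r\mathbf v_r^T.$$
They map $\mathcal V$ dominantly to $\mathcal W_I(\sum_rs_r)$ and to $\mathcal W$, respectively.

By Theorem 3.4, the first image has dimension $L$. The differential of $\sigma$ is therefore injective at a generic point. This means that the tangent spaces $T_r=T_{\mathbf v_r}\mathcal V_r\subseteq\mathbb C^I$ form a direct sum. The differential of $\mu$ is then injective too. Hence $\dim\mathcal W=L$, and generically
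$$T_{\mathbf W}\mathcal W=\bigoplus_r\{\mathbf m_r\mathbf t^T:\mathbf t\in T_r\}.\tag{5.2}$$

Let the columns of $\mathbf A_r$ be a basis of $T_r$. Write $\mathbf X_j=\sum_r\mathbf m_r(\mathbf A_r\mathbf b_{jr})^T$, and let $\mathbf b_{jr}^T$ be row $j$ of $\mathbf B_r$. This gives (5.1). The matrix $\mathbf A$ has full column rank because the sum of the $T_r$ is direct. The matrix $\mathbf B$ is invertible because the $\mathbf X_j$ form a basis.

It remains to prove rationality. The $r$th summand of (5.2) consists of all tangent vectors of the form $\mathbf m_r\mathbf t^T$. To see this, suppose that $\sum_j\mathbf m_j\mathbf t_j^T=\mathbf m_r\mathbf t^T$ with $\mathbf t_j\in T_j$. For $i\ne r$, multiply by a row vector that annihilates $\mathbf m_r$ but not $\mathbf m_i$. Directness gives $\mathbf t_i=\mathbf0$.

The splitting (5.2) is thus the same for all preimages of a generic $\mathbf W$. Since $\mu$ is generically finite, the first entry $s_r$ of $\mathbf v_r$ is an algebraic function on $\mathcal W$. All its local branches have the same differential, namely
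$$ds_r\Bigl(\sum_j\mathbf m_j\mathbf t_j^T\Bigr)=(\mathbf t_r)_1.\tag{5.3}$$
So $s_r$ differs by a constant from the average of its branches, which is a rational function on $\mathcal W$. ∎

The linear independence of the $T_r$ takes the place of the condition of distinct poles in [4]. Here it is a consequence of the assumptions, even if all sources obey the same equation.

### 5.2. Computation

Decomposition (5.1) satisfies the conditions of [3, Theorem 4.1], recalled as [4, Theorem 2.2]. Full column rank of $\mathbf A$ and $\mathbf B$, with no proportional columns in $\mathbf M$, makes it essentially unique and computable by an eigenvalue decomposition. In exact arithmetic one proceeds as follows.

1. Compute the polynomials that vanish on the observed windows, omitting an initial segment in discrete time if necessary. For each degree this is a null space computation. For a sufficiently high degree they generate the ideal of $\mathcal W$.
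2. At a generic observed window, compute the null space of their Jacobian matrix and form $\mathcal T$.
3. For generic $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb C^K$, form $\mathbf T(\boldsymbol\alpha)=(\sum_k\alpha_kt_{ijk})_{ij}$ and $\mathbf T(\boldsymbol\beta)$. Diagonalize $\mathbf T(\boldsymbol\alpha)^\dagger\mathbf T(\boldsymbol\beta)$.

By (5.1), the matrix in step 3 equals $\mathbf B^{-T}\boldsymbol\Delta\mathbf B^T$. Here $\boldsymbol\Delta$ is diagonal and contains the value $\boldsymbol\beta^T\mathbf m_r/\boldsymbol\alpha^T\mathbf m_r$ exactly $L_r$ times. These $R$ values are distinct. Hence $R$ is the number of distinct eigenvalues, and the $L_r$ are their multiplicities.

An eigenvector $\mathbf c$ for the $r$th value gives a matrix $\sum_jc_j\mathbf X_j$ of rank one, with column space spanned by $\mathbf m_r$. The eigenspaces give the splitting (5.2), and the sources follow up to constants by integrating (5.3). In continuous time, the derivative of the window is itself a tangent vector, so (5.3) yields $s_r'$ directly.

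We make no claim about the cost of step 1, since the degree required may be large.

## 6. Generic polynomial systems

Fix state dimensions $L_1,\dots,L_R\ge1$ and a degree bound $\Delta\ge2$. In either setting, consider
$$\tau\mathbf x_r=\mathbf f_r(\mathbf x_r),\qquad s_r=h_r(\mathbf x_r),\qquad \mathbf x_r(0)\in\mathbb C^{L_r},\tag{6.1}$$
where $\mathbf f_r$ and $h_r$ are polynomial of degree at most $\Delta$. The parameters are the coefficients and the initial states.

**Theorem 6.1.** *For Lebesgue-almost all real, or complex, values of the parameters, the vector $\mathbf s$ in (6.1) is aperiodic, its entries are independent, and $s_r$ is fully nonlinear of order $L_r$.*

*Proof.* We exclude countably many proper algebraic subsets of the parameter space. Each has measure zero, also in the real parameter space. We let $\tau$ act on polynomials in the state by differentiation along, or composition with, the map $\mathbf f$.

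*Step 1.* Fix $m$. A nonzero polynomial $g$ of degree at most $m$ vanishes on the joint trajectory iff $(\tau^ng)(\mathbf x(0))=0$ for all $n$. The existence of such a $g$ is a rank condition on a matrix whose entries are polynomials in the parameters. It therefore defines an algebraic subset.

This subset is proper. Indeed, take diagonal linear systems with algebraically independent eigenvalues and with all initial values equal to $1$. Distinct monomials in the states are then distinct exponentials.

Outside these subsets the trajectory is Zariski dense, and it remains so after deleting finitely many points. The state variables are thus algebraically independent signals. Hence $\mathbf s$ is aperiodic. Since $N(s_r)$ lies in the span of the differentials of $\mathbf x_r$, the sources are independent.

*Step 2.* Fix $r$ and drop the index. We show that, generically, no nonzero differential operator in $\mathbf x$ with polynomial coefficients annihilates all $\tau^nh$.

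This suffices. It excludes vector fields, so the order is $L$. It also excludes operators with algebraic coefficients, by expanding these in a basis over $\mathbb C(\mathbf x)$ and clearing denominators.

For operators of bounded order and degree, the existence of an annihilator is again a rank condition. It is therefore enough to exhibit one system without an annihilator. Take algebraically independent $\lambda_1,\dots,\lambda_L\in(2,3)$ and
$$h(\mathbf x)=x_1+\dots+x_L,\qquad f_j(\mathbf x)=\lambda_jx_j+h(\mathbf x)^2.$$
For a multi-index $\alpha$, put $\nu_\alpha=\sum_j\alpha_j\lambda_j$ in continuous time and $\nu_\alpha=\prod_j\lambda_j^{\alpha_j}$ in discrete time. These numbers are distinct, and $\nu_\alpha>4$ for $|\alpha|\ge2$.

Following Poincaré, we linearize by a formal substitution $x_j=u_j+\sum_{|\alpha|\ge2}\phi_{j\alpha}\mathbf u^\alpha$ with $\tau\mathbf u^\alpha=\nu_\alpha\mathbf u^\alpha$. Write $h=\sum_{|\alpha|\ge1}c_\alpha\mathbf u^\alpha$, with $c_\alpha=1$ for $|\alpha|=1$. For $|\alpha|\ge2$, the coefficients are determined by
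$$(\nu_\alpha-\lambda_j)\,\phi_{j\alpha}=\sum_{\substack{\beta+\gamma=\alpha\\ \beta,\gamma\ne0}}c_\beta c_\gamma,\qquad c_\alpha=\sum_j\phi_{j\alpha}.$$
By induction, all $c_\alpha$ are positive.

We have $\tau^nh=\sum_\alpha c_\alpha\nu_\alpha^n\mathbf u^\alpha$. By Lagrange interpolation at the $\nu_\alpha$, every nonconstant monomial $\mathbf u^\alpha$ agrees with a linear combination of the $\tau^nh$ up to terms of arbitrarily high degree. An operator $D$ that annihilates all $\tau^nh$ thus annihilates all nonconstant monomials in $\mathbf u$. The operator $g\mapsto D(u_1g)$ then annihilates every monomial, so it is zero. Hence $D=0$. ∎

By Lemma 2.7, these sources are also reduced. They therefore satisfy the source assumptions of all the results in sections 3–5. The exceptional set of parameters does not depend on the mixing matrix.

## 7. Conclusion

Deterministic blind separation does not require a known signal model. For pairwise independent solutions of algebraic differential equations, and for pairwise independent outputs of polynomial maps, nonproportional mixing vectors determine the source contributions up to exponential polynomials. For instantaneous mixtures of generic nonlinear polynomial systems, only offsets remain. The rank-$(L_r,L_r,1)$ decomposition still performs the separation, once the span of the windows is replaced by a tangent space and the Hankel rank by the state dimension.

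These results complement those of [4] and do not contain them, since independence of exponential polynomials is in general a stronger requirement than distinctness of their poles. They also concern exact data only. Stability under noise, and useful bounds on the record length and on the degree needed in section 5.2, remain open.
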